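\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\haf}{haf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\arcsinh}{arcsinh}

\begin{document}

\title{Error Correcting Output Codes under Limited Independence: The Optimal Classification Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The best classification error that an error correcting output code (ECOC) can guarantee, when its $n$ base classifiers make $k$-wise independent errors at rate $p<1/2$, is determined up to a constant factor. The result covers all matrices and decoders, every fixed $k\ge2$, and any number of classes $C$ up to an exponential in $n$. With $j=\lfloor k/2\rfloor$, the optimal error of binary codes has order $n^{-j}$ for $p<1/4$ and order $(\ln C)^{\lceil j/2\rceil}n^{-j}$ for $p\ge1/4$. For $N$-ary codes the transition occurs at $(N-1)/(2N)$. Beyond the transition, four-wise independence is therefore necessary and sufficient for $O(\ln C)$ classifiers to give vanishing error. We also show that independence of order $k$ suffices to come within $O((\log k)/k)$ of the Shannon capacity.
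\end{abstract}

\section{Introduction}

An error correcting output code (ECOC) reduces a multiclass problem to many simpler ones \cite{db}. Each class receives a codeword, one base classifier is trained for each position, and a decoder recovers the class from the predicted word. The alphabet may be binary or $N$-ary \cite{zhou}. The method relies on the base classifiers not failing together. This paper asks how much independence it really needs.

Let $M\in[N]^{C\times n}$ be an ECOC matrix for $C$ classes and $n$ classifiers, and let $\Dec:[N]^n\to[C]$ be a decoder. For a random sample of class $y$, let $W\in[N]^n$ be the predicted word. Put $L_i=1$ if $W_i\ne M_{yi}$ and $L_i=0$ otherwise. The classification error is $\mathcal E=P(\Dec(W)\ne y)$. Without any independence, $\mathcal E$ can be bounded by a constant multiple of the average error rate of the classifiers \cite{gs,allwein}. At the other extreme is the following result of Nguyen et al.

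\begin{theorem}[Chernoff Bound, \cite{nguyen}]\label{th:old}
Suppose $M$ has minimum row distance $2rn$ and the $L_i$ are mutually independent with average error rate $\bar e<r$. Then nearest-row decoding has $\mathcal E\le\big(e^{r-\bar e}(\bar e/r)^r\big)^n$.
\end{theorem}

The same paper allows pairwise correlations when all correlations of higher order vanish (the KZ bound). It proposes two further problems: to treat limited independence, and to compare binary with $N$-ary codes. More recently, Kumoi et al.\ \cite{kumoi} obtained upper and lower bounds for classifiers whose scores carry Gaussian noise. In each of these models the entire joint law of the noise is prescribed. We prescribe only its $k$-dimensional marginals.

\begin{definition}
A joint law of $(y,W)$ is a \emph{$(k,p)$-ensemble} if $P(L_i=1)=p$ for all $i$, and any $k$ or fewer of the $L_i$ are mutually independent. The \emph{optimal ECOC error rate} is
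\[
\mathcal E_k(n,C)=\min_{M,\Dec}\ \sup_{(k,p)\text{-ensembles}}\mathcal E .
\]
For $N>2$, nothing is assumed about which wrong symbol a classifier outputs.
\end{definition}

Set $j=\lfloor k/2\rfloor$ and $p_N=(N-1)/(2N)$. The tail bounds of \cite{sss} turn Theorem \ref{th:old} into $\mathcal E=O(n^{-j})$ when $p<r$. However, the Plotkin bound \cite{plotkin} forces $r\le p_N+o(1)$ as $C\to\infty$. For less accurate classifiers, a union bound over the competing classes gives only $O(Cn^{-j})$. In coding theory, Smith \cite{smith} showed that concatenated codes attain the Shannon capacity under $k$-wise independent errors for $k$ roughly $\omega(\log n)$; see also \cite{gsmith}. We know of no earlier result that determines the dependence on $C$ for fixed $k$.

Throughout, $K$ denotes a positive constant that depends only on $N$ and $p$ and may change between occurrences. Constants in $O$, $\Omega$ and $\Theta$ may also depend on $k$. We write $H_2$ for the binary entropy function.

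\begin{theorem}[Main Result]\label{th:main}
Fix $N\ge2$ and $0<p<1/2$. There is $R=R(N,p)\in(0,1]$ such that parts 1 and 2 below hold whenever $2\le C\le e^{Rn}$.
\begin{enumerate}
\item Fixed independence: For every $k\ge2$,
\[
\mathcal E_k(n,C)=
\begin{cases}
\Theta\big(n^{-j}\big), & p<p_N;\\
\Theta\big((\ln C)^{\lceil j/2\rceil}\,n^{-j}\big), & p\ge p_N.
\end{cases}
\]
\item Growing independence: If $p\ge p_N$ and $k\le n$ is a positive multiple of $4$, then
\[
\frac{k(k+\ln C)}{Kn^2}\le \mathcal E_k(n,C)^{4/k}\le \frac{Kk(k+\ln C)}{n^2}.
\]
\item Rates near capacity: Let $N=2$, let $0<\gamma<1/2$, and let $a\ge1$ be an integer. If $k\ge Ka\gamma^{-1}\ln(1/\gamma)$, then
\[
\mathcal E_k(n,C)=O(n^{-a})\quad\text{for all } C\le2^{(1-H_2(p)-\gamma)n}.
\]
\end{enumerate}
The lower bounds hold even if the classes are equally likely and the errors are $k$-wise independent with rate $p$ within every class.
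\end{theorem}

When $\ln C$ is proportional to $n$, the optimal error changes from order $n^{-\lfloor k/2\rfloor}$ to order $n^{-\lfloor k/4\rfloor}$ at $p=p_N$. Beyond this point, half of the available independence is lost, whatever the matrix and decoder.

The main work is the lower bound. We show that the rows of every matrix carry a distribution of large entropy whose moments are nearly Gaussian in size. We then confuse two rows drawn from this distribution, and hide the resulting errors inside an exactly $k$-wise independent law.

\section{Limited Independence: Upper Bounds}

In this section we construct the codes for parts 1 and 2. A polynomial of degree at most $k$ in the $L_i$ has the same mean as under full independence. This gives the following standard estimate.

\begin{lemma}[cf.\ \cite{sss}]\label{le:tail}
If $S$ is a sum of $m$ indicator variables that are $2a$-wise independent, then
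\[
P(|S-\E S|\ge\delta m)\le\big(2a/(\delta^2m)\big)^a .
\]
\end{lemma}

\begin{proof}
Under full independence, integrating Hoeffding's inequality gives $\E(S-\E S)^{2a}\le2\,a!\,(m/2)^a\le(2am)^a$. Apply Markov's inequality.
\end{proof}

\begin{theorem}\label{th:upper}
The upper bounds in parts 1 and 2 of Theorem \ref{th:main} hold. They remain valid for unequal error rates $e_i\le p$.
\end{theorem}

\begin{proof}
First let $p<p_N$ and set $p'=(p+p_N)/2$. Since $2p'<1-1/N$, the Gilbert--Varshamov bound provides at least $e^{Rn}$ words at mutual distance greater than $2p'n$, for some $R>0$. Nearest-row decoding fails only if $\sum_iL_i>p'n$. By Lemma \ref{le:tail}, this has probability $O(n^{-j})$.

Now let $p\ge p_N$. Put $\delta=1/2-p$, $R=\delta^2/80$ and $d=\lceil8\ln C\rceil$, so that $d\le10\ln C\le\delta^2n/8$. A ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. Hence there are $C$ binary words of length $d$ at mutual distance greater than $d/4$. Form $M$ by repeating each of the $d$ columns $b=\lfloor n/d\rfloor\ge n/(2d)$ times, and ignore any remaining columns. The decoder takes a plurality vote in each block of $b$ columns and then selects the nearest word.

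For a block $B$, define
\[
S_B=b^{-1/2}\sum_{i\in B}(L_i-e_i),\qquad Q=\sum_BS_B^2 .
\]
If decoding fails, at least $d/8$ blocks contain $b/2$ or more errors. Thus
\begin{equation}\label{eq:Q}
\mathcal E\le P(Q\ge t),\qquad t=\delta^2n/16.
\end{equation}
Also $\E Q\le d/4\le t/2$. Under full independence the $S_B$ are independent and sub-Gaussian with an absolute constant. Bernstein's inequality for sub-exponential variables \cite[Sec.~2.8]{vershynin} then gives
\begin{equation}\label{eq:bern}
(\E|Q-\E Q|^q)^{1/q}\le K(\sqrt{qd}+q),\qquad q\ge1.
\end{equation}

If $j$ is even, $(Q-\E Q)^j$ is a nonnegative polynomial of degree at most $2j\le k$. By (\ref{eq:Q}), (\ref{eq:bern}) and Markov's inequality,
\[
\mathcal E\le\big(Kj(j+d)/n^2\big)^{j/2}.
\]
If $j$ is odd, use the nonnegative polynomial $Q(Q-\E Q)^{j-1}$, which also has degree at most $2j$. Its mean is $O(d^{(j+1)/2})$ by (\ref{eq:bern}) and Cauchy--Schwarz. It is at least $t(t/2)^{j-1}$ when $Q\ge t$. Hence $\mathcal E=O(d^{(j+1)/2}n^{-j})$.
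\end{proof}

\section{Limited Independence: Lower Bounds}

In this section $M$ and $\Dec$ are arbitrary. For each class $y$, let $\varepsilon_y$ be the maximum of $P(\Dec(W)\ne y)$ over all laws of $W$ whose errors relative to row $y$ are $k$-wise independent with rate $p$. Choosing $y$ uniformly and then using its maximizing law gives a $(k,p)$-ensemble. It therefore suffices to prove the following.

\begin{theorem}\label{th:lower}
The lower bounds in parts 1 and 2 of Theorem \ref{th:main} hold for the average $C^{-1}\sum_y\varepsilon_y$.
\end{theorem}

We prepare the proof in four steps. Below, $\|\cdot\|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm.

\subsection{Hiding Errors in a $k$-wise Independent Law}

The first step adapts the duality and hypercontractivity argument of O'Donnell and Zhao \cite{oz}. Let $\mathcal B=[-p,1-p]^n$. A random vector $v\in\mathcal B$ \emph{generates} an error pattern $L$ if, given $v$, the $L_i$ are independent with means $p+v_i$.

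\begin{definition}
Let $\mathcal F_k$ be the set of multilinear polynomials $F(v)=\sum_{|S|\le k}\hat F(S)\prod_{i\in S}v_i$ with $F\ge0$ on $\mathcal B$ and $F(0)=1$. A random vector $v\in\mathcal B$ is \emph{$(k,\kappa)$-dominated} if $\E F(v)\le\kappa$ for every $F\in\mathcal F_k$.
\end{definition}

\begin{lemma}\label{le:mix}
Suppose the errors of a random word $W$ relative to row $y$ are generated by a $(k,\kappa)$-dominated vector. Then $\varepsilon_y\ge P(\Dec(W)\ne y)/\kappa$.
\end{lemma}

\begin{proof}
Let $v$ be the vector, $\nu$ the law of the errors, and $\mu$ the law of $n$ independent bits of mean $p$. Let $f\ge0$ be a nonzero function of degree at most $k$ on $\{0,1\}^n$. Write $f(L)=F(L-p\mathbf 1)$ with $F$ multilinear. Then $F\ge0$ on $\mathcal B$, $F(0)=\E_\mu f>0$, and $\E F(v)=\E_\nu f$. Hence
\[
\E_\mu f-\kappa^{-1}\E_\nu f\ge0 .
\]
By Farkas' lemma there is a nonnegative measure $\omega$ on $\{0,1\}^n$ such that the left side equals $\int f\,d\omega$ for all $f$ of degree at most $k$. So $\omega+\nu/\kappa$ is a $k$-wise independent probability law with rate $p$. With probability $1/\kappa$, output $W$. Otherwise draw an error pattern proportionally to $\omega$ and put arbitrary wrong symbols in its positions.
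\end{proof}

\begin{lemma}\label{le:poly}
(a) Every $F\in\mathcal F_k$ satisfies $\sum_S\hat F(S)^2\le K^k$.

(b) If $k$ is odd, then every $(k-1,\kappa)$-dominated vector is $(k,K^k\kappa)$-dominated.
\end{lemma}

\begin{proof}
Hypercontractivity gives $\E_\mu f^2\le K^k(\E_\mu|f|)^2$ for all $f$ of degree at most $k$ \cite[Ch.~10]{odonnell}. For $f(L)=F(L-p\mathbf 1)$ we have $\E_\mu|f|=1$ and $\E_\mu f^2=\sum_S\hat F(S)^2(p(1-p))^{|S|}$. This proves (a).

For (b), let $\rho=p/(1-p)$, so that $-\rho\mathcal B\subseteq\mathcal B$. The polynomial $F(v)+\rho^{-k}F(-\rho v)$ has degree at most $k-1$. It is at least $F$ on $\mathcal B$ and equals $1+\rho^{-k}$ at $0$.
\end{proof}

Let $F_r$ be the homogeneous part of $F$ of degree $r$. Part (a) and Cauchy--Schwarz give, for any bounded random vector $v$,
\begin{equation}\label{eq:cs}
|\E F_r(v)|\le K^k\,\|\E v^{\otimes r}\|/\sqrt{r!}\,.
\end{equation}

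\subsection{Confusing Two Classes}

The second step is a symmetrization of the kind used for arbitrarily varying channels \cite{cn}. Let $X_y\in\mathbb R^{nN}$ be the one-hot encoding of row $y$. Its $i$th block is the unit vector $\delta_{M_{yi}}\in\mathbb R^N$.

\begin{lemma}\label{le:confuse}
Let $p\ge p_N$, and let $y,y'$ be independent classes with a common law $\xi$. There is a random word $W$ such that:
\begin{enumerate}
\item $P(\Dec(W)\ne y)\ge\frac12P(y\ne y')$.
\item Given $y$, the errors of $W$ relative to row $y$ are generated by $v=\Psi_y(X_{y'}-\E X_{y'})$. Here $\Psi_y$ is linear, $\|\Psi_y\|_{\rm op}\le1$, and $v_i$ depends on $y'$ only through $M_{y'i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $(y,y')$, we draw the $W_i$ independently. Fix $i$. Let $q\in\mathbb R^N$ be the law of the symbol in column $i$ under $\xi$, and put $a=M_{yi}$ and $b=M_{y'i}$. Select $a$ with probability $(1+q_b-q_a)/2$, and select $b$ otherwise. This rule is symmetric in $a$ and $b$. The selected symbol differs from $a$ with probability
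\[
\tfrac12\big(1+q_a-\langle q+\delta_a,\delta_b\rangle\big),
\]
a formula that is also correct when $a=b$. For every $a$, its average over $b\sim q$ is
\[
\tfrac12(1-\|q\|^2)\le p_N\le p .
\]
Now, with probability $\theta_i$, replace the selected symbol by a uniform one, and call the result $W_i$. Since $1-1/N>p$, we can choose $\theta_i\in[0,1]$, depending only on $q$, so that $P(W_i\ne M_{yi}\mid y)=p$. Then $P(W_i\ne M_{yi}\mid y,y')=p+v_i$, where
\[
v_i=-\tfrac12(1-\theta_i)\langle q+\delta_a,\ \delta_b-q\rangle .
\]
As $\|q+\delta_a\|\le2$, part 2 follows.

The triples $(y,y',W)$ and $(y',y,W)$ have the same law. If $y\ne y'$, then $\Dec(W)$ differs from at least one of them. This proves part 1.
\end{proof}

\subsection{A Concentrated Distribution on the Rows}

The uniform law on the rows may have very large moments, as it does for the repeated columns in Theorem \ref{th:upper}. The third step replaces it by a better law and keeps half of its entropy. Decompositions that gain concentration at a small cost in entropy are due to Austin \cite{austin} and Eldan \cite{eldan}. Our variational argument uses the link between entropy envelopes and strong data processing in \cite{agkn}.

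\begin{definition}
A random vector $u$ is \emph{$h$-regular} if $\E u=0$, $\|u\|^2\le h$, and
\begin{align}
\E e^{\langle a,u\rangle}&\le e^{\|a\|^2/2},\label{eq:subg}\\
\Var g(u)&\le\sum_{r\ge1}\frac{\E\|\nabla^rg(u)\|^2}{r!}\label{eq:poinc}
\end{align}
for all vectors $a$ and all polynomials $g$.
\end{definition}

A linear map of operator norm at most $1$ preserves $h$-regularity; for (\ref{eq:poinc}) this follows from the chain rule.

\begin{lemma}\label{le:regular}
Let $J$ be a set of at least $16$ classes, and let $h=\ln|J|$. There is a law $\xi$ on $J$ such that, for independent $y,y'\sim\xi$, we have $P(y\ne y')\ge1/4$ and
\[
U=\sqrt{h/(2n)}\,(X_y-\E X_y)
\]
is $h$-regular.
\end{lemma}

\begin{proof}
Let $V=\sqrt{h/(2n)}X_y+G$, where $G$ is an independent standard Gaussian vector. Choose the law $\xi$ of $y$ on $J$ to maximize the continuous function
\[
\Phi(\xi)=H(y)-2I(y;V),
\]
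measured in nats. Since $\|X_y\|^2=n$, we always have $I(y;V)\le h/4$. Comparison with the uniform law gives $H(y)\ge\Phi(\xi)\ge h/2$. On the other hand, $H(y)\le\ln2+(1-\max\xi)h$. Therefore
\[
P(y\ne y')\ge1-\max\xi\ge\tfrac12-\tfrac{\ln2}{h}\ge\tfrac14 .
\]
Each block of $X_y-\E X_y$ has squared norm at most $2$, so $\|U\|^2\le h$.

Translate $V$ by a constant so that $V=U+G$, and let $\pi$ be its law. Let $\xi'$ be any law on the support of $\xi$, and let $\pi'$ be the law of $V$ when $y\sim\xi'$. With $D$ denoting relative entropy,
\begin{align*}
\Phi(\xi')={}&\sum_y\xi'(y)\big[-\ln\xi(y)-2D(P_{V|y}\|\pi)\big]\\
&-D(\xi'\|\xi)+2D(\pi'\|\pi).
\end{align*}
The last two terms are $O(\|\xi'-\xi\|^2)$ near $\xi$. As $\xi$ is a maximizer and lies in the relative interior of the set of such $\xi'$, the linear term is constant on this set. Maximality now gives
\begin{equation}\label{eq:sdpi}
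2D(\pi'\|\pi)\le D(\xi'\|\xi)\quad\text{for all such }\xi'.
\end{equation}

To prove (\ref{eq:subg}), let $\Lambda(a)=\ln\E e^{\langle a,U\rangle}$. Take $\xi'\propto e^{\langle a,U\rangle}\xi$, and let $m'$ be the mean of $U$ under $\xi'$. Then $D(\xi'\|\xi)=\langle a,m'\rangle-\Lambda(a)$. The variational formula for relative entropy, with test function $\langle a,V\rangle/2$, gives
\[
D(\pi'\|\pi)\ge\tfrac12\langle a,m'\rangle-\Lambda(a/2)-\|a\|^2/8 .
\]
Thus (\ref{eq:sdpi}) implies $\Lambda(a)\le2\Lambda(a/2)+\|a\|^2/4$. Since $\E U=0$, we have $2^t\Lambda(a/2^t)\to0$. Iterating yields $\Lambda(a)\le\|a\|^2/2$.

To prove (\ref{eq:poinc}), take $\xi'=(1+\epsilon\varphi)\xi$ with $\E\varphi(y)=0$. Letting $\epsilon\to0$ in (\ref{eq:sdpi}) gives
\[
\Var\E[\varphi(y)\mid V]\le\tfrac12\Var\varphi(y).
\]
An operator and its adjoint have the same norm. Hence $\Var\E[f(V)\mid y]\le\frac12\Var f(V)$ for square-integrable $f$, or equivalently
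\begin{equation}\label{eq:var}
\Var\E[f(V)\mid y]\le\E\Var(f(V)\mid y).
\end{equation}
Given a polynomial $g$, let $f=e^{-\Delta/2}g$, where $\Delta$ is the Laplacian. This is the polynomial with $\E f(x+G)=g(x)$ for all $x$. Its Hermite expansion gives $\Var f(x+G)=\sum_{r\ge1}\|\nabla^rg(x)\|^2/r!$. Substituting into (\ref{eq:var}) proves (\ref{eq:poinc}).
\end{proof}

\subsection{Regular Vectors Are Dominated}

Let $\Sigma$ be the covariance matrix of an $h$-regular vector. Taking $g$ linear in (\ref{eq:poinc}) and using $\|u\|^2\le h$ gives
\begin{equation}\label{eq:sigma}
0\preceq\Sigma\preceq I,\qquad\tr\Sigma^2\le\tr\Sigma\le h .
\end{equation}
Write $\haf(\Sigma_S)$ for the sum, over all perfect matchings of $S$, of the product of $\Sigma_{il}$ over the matched pairs. The next two lemmas are needed only for odd $j$, and are proved in the appendix.

\begin{lemma}\label{le:moments}
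Let $u$ be $h$-regular with $h\ge1$. Put $A_r=\E u^{\otimes r}$, and let $B_r$ be the same moment tensor for $\mathcal N(0,\Sigma)$. Then for $1\le r\le k$,
\[
\|A_r-B_r\|^2=O(h^{\lfloor(r-1)/2\rfloor}),\quad\|A_r\|^2=O(h^{\lfloor r/2\rfloor}).
\]
\end{lemma}

\begin{lemma}\label{le:sign}
Let $k=2j$ with $j$ odd, let $F\in\mathcal F_k$, and let $\Sigma$ satisfy (\ref{eq:sigma}) with $h\ge1$. Then the quantity
\[
\Gamma=\sum_{|S|=k}\hat F(S)\haf(\Sigma_S)
\]
is bounded above by $O(h^{(j-1)/2})$.
\end{lemma}

\begin{corollary}\label{co:dom}
Let $1\le h\le n$ and $2\le k\le n$. Suppose $u$ is $h$-regular and $v=\sqrt{2n/h}\,u$ takes values in $\mathcal B$. Then $v$ is $(k,\kappa)$-dominated for each of the choices
\[
\kappa=\Big(\frac{Kn^2}{kh}\Big)^{k/4}\qquad\text{and}\qquad\kappa=O\Big(\frac{n^j}{h^{\lceil j/2\rceil}}\Big).
\]
\end{corollary}

\begin{proof}
Let $u'$ be an independent copy of $u$. By (\ref{eq:subg}) and $\|u'\|^2\le h$,
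\[
\|\E u^{\otimes r}\|^2=\E\langle u,u'\rangle^r\le(Krh)^{r/2}.
\]
From (\ref{eq:cs}) and $r!\ge(r/e)^r$ we obtain, for $F\in\mathcal F_k$,
\[
|\E F_r(v)|\le K^k\big(Kn^2/(rh)\big)^{r/4},\qquad1\le r\le k.
\]
Take $K\ge e$. Since $kh\le n^2$, the right side is at least $1$ and is increasing in $r\le k$. Summing over $r$ gives the first value of $\kappa$.

For the second value, Lemma \ref{le:poly}(b) lets us assume $k=2j$. If $j$ is even, the first value suffices. Let $j$ be odd. By Lemmas \ref{le:poly}(a) and \ref{le:moments}, $|\E F_r(u)|=O(h^{(j-1)/2})$ for all $r<k$. The same lemmas and Wick's formula give $\E F_k(u)=\Gamma+O(h^{(j-1)/2})$. By Lemma \ref{le:sign} and $2n/h\ge1$,
\[
\E F(v)=\sum_{r=0}^k\Big(\frac{2n}h\Big)^{r/2}\E F_r(u)\le O\Big(\frac{n^j}{h^j}\,h^{(j-1)/2}\Big),
\]
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We begin with a bound that does not involve $C$. It reflects the known fact that a $k$-wise independent law can put mass $\Omega(n^{-j})$ on one pattern \cite{bgp}. Fix a word $w$. Its error pattern $L$ relative to any row is generated by the constant vector $v=L-p\mathbf 1$. By Lemma \ref{le:poly}(a),
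\[
F(v)\le K^k\Big(\sum_{r\le k}\binom nr\Big)^{1/2}\qquad(F\in\mathcal F_k).
\]
So $v$ is $(k,\kappa)$-dominated with $\kappa=(Kn/k)^{k/2}$ when $k\le n$. With Lemma \ref{le:poly}(b), we may also take $\kappa=O(n^j)$ for any fixed $k$. Lemma \ref{le:mix} gives $\varepsilon_y\ge1/\kappa$ for every $y\ne\Dec(w)$. This settles part 1 when $p<p_N$, when $C<32$, and when $n<k$, since in the last two cases $\ln C=O(1)$. It also settles part 2 when $\ln C\le k$.

In the remaining cases $p\ge p_N$, $C\ge32$ and $k\le n$. Let $J$ consist of the $\lceil C/2\rceil$ classes with the smallest $\varepsilon_y$. Then $h=\ln|J|$ satisfies $1\le\frac12\ln C\le h\le n$. Take $\xi$ from Lemma \ref{le:regular} and $W$ from Lemma \ref{le:confuse}. Then $P(\Dec(W)\ne y)\ge1/8$, so we may fix $y\in J$ for which the conditional error is at least $1/8$.

For this $y$, the errors are generated by $v=\sqrt{2n/h}\,\Psi_yU'$, where $U'$ is the vector of Lemma \ref{le:regular} for $y'$. The vector $\Psi_yU'$ is $h$-regular. By Corollary \ref{co:dom} and Lemma \ref{le:mix}, $\varepsilon_y\ge1/(8\kappa)$ for either value of $\kappa$ in the corollary. Every class outside $J$ has error at least as large, so the average over all classes is at least $1/(16\kappa)$. The second value of $\kappa$ gives part 1. The first gives part 2 when $\ln C>k$.
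\end{proof}

\section{Rates Near the Shannon Capacity}

In this section $N=2$, and we prove part 3 of Theorem \ref{th:main}. In ordinary concatenation, as used in \cite{smith,gsmith}, the inner code must itself be reliable within $\gamma$ of capacity. Its length is then at least of order $\gamma^{-2}$ \cite{ppv}, and the analysis needs $k$ at least this large. We use the multilevel concatenation of Blokh and Zyablov \cite{bz}, arranged so that a block with unusually many errors causes a few more erasures instead of a failure.

The outer codes are algebraic-geometry codes.

\begin{lemma}[\cite{garcia}]\label{le:ag}
Let $q=r^2$ with $r$ a prime power, and let $m=r^i(r-1)$ with $i\ge1$. For every $\delta>0$ there is a linear code in $\mathbb F_q^m$ with distance greater than $\delta m$ and codimension at most $(\delta+\frac1{r-1})m$. The zero code is regarded as having infinite distance.
\end{lemma}

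\begin{theorem}\label{th:capacity}
Let $\ell\ge K$ and $a\ge1$ be integers, and let $k\ge2a\ell$. For all large $n$ there is a binary linear code of length $n$ and rate at least $1-H_2(p)-K(\ln\ell)/\ell$, with a decoder whose error is $O(n^{-a})$ on every $(k,p)$-ensemble.
\end{theorem}

\begin{proof}
\emph{Inner maps.} Put $b=2\lceil\log_2\ell\rceil$ and $q=2^b=r^2$, so that $\ell\le r<2\ell$. Let $\mu$ now be the law of $\ell$ independent bits of mean $p$. For $z\in\mathbb F_2^\ell$, define
\[
\tau(z)=1+\Big\lceil\frac1b\log_2\frac1{\mu(z)}\Big\rceil,\qquad Z_t=\{z:\tau(z)\le t\}.
\]
Then $|Z_t|\le q^{t-1}$, and $T=\max\tau$ satisfies $bT\le K\ell$. The numbers $\alpha_t=\mu(\tau\ge t)$ satisfy
\[
\sum_{t=1}^T\alpha_t=\E_\mu\tau\le\ell H_2(p)/b+2 .
\]

Choose independent uniformly random $\mathbb F_2$-linear maps $\phi_1,\dots,\phi_T:\mathbb F_2^\ell\to\mathbb F_q$. Call $z$ \emph{bad} if, for some $t\le T$, some $z'\in Z_t\setminus\{z\}$ has $\phi_s(z')=\phi_s(z)$ for all $s\le t$. Each $z$ is bad with probability at most $\sum_tq^{t-1}q^{-t}=T/q$. Fix maps for which $\beta=\mu(\text{bad})\le T/q<1$. Since some $z$ is not bad and $Z_T=\mathbb F_2^\ell$, the linear map $(\phi_1,\dots,\phi_T)$ is injective.

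\emph{The code.} For large $n$, choose $m=r^i(r-1)$ with $n/(2\ell^3)\le m\le n/\ell^2$. Let $O_t$ be the code of Lemma \ref{le:ag} for $\delta_t=\alpha_t+2\beta+3/\ell$. Let $\mathcal C$ be the set of $(x_1,\dots,x_m)\in(\mathbb F_2^\ell)^m$ with
\[
(\phi_t(x_1),\dots,\phi_t(x_m))\in O_t\quad\text{for all }t\le T.
\]
Its binary codimension, divided by $m$, is at most
\[
b\sum_t\alpha_t+bT\Big(\frac{2T}q+\frac3\ell+\frac1{r-1}\Big)\le\ell H_2(p)+2b+K .
\]
Use the product of $\lfloor n/(\ell m)\rfloor\le2\ell^2$ copies of $\mathcal C$. This leaves at most $n/\ell$ positions unused, so the rate is as claimed.

\emph{Decoding.} Consider one copy, with received blocks $w_i=x_i+z_i$. The blocks $z_i$ are $2a$-wise independent, each with law $\mu$. By Lemma \ref{le:tail}, except with probability $O(n^{-a})$, both of the following hold:
\begin{itemize}
\item at most $(\beta+1/\ell)m$ blocks are bad;
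\item for each $t$, at most $(\alpha_t+1/\ell)m$ blocks have $\tau(z_i)\ge t$.
\end{itemize}
Assume both. We decode in stages $t=1,\dots,T$. At stage $t$, the values $\phi_s(z_i)$ are known for all $s<t$ and all $i$. For block $i$, search for $z'\in Z_{t-1}$ with these values. If one exists, guess that $\phi_t(x_i)=\phi_t(w_i-z')$. Otherwise declare an erasure.

If $z_i$ is not bad, the only possible match is $z_i$ itself. Such a block is guessed correctly when $\tau(z_i)<t$ and is erased otherwise. Hence the number of erasures plus twice the number of wrong guesses is at most $\delta_tm$. The code $O_t$ therefore recovers every $\phi_t(x_i)$, and with it every $\phi_t(z_i)$. After stage $T$, injectivity determines every $x_i$. A union bound over the copies finishes the proof.
\end{proof}

Taking $\ell=\lceil K\gamma^{-1}\ln(1/\gamma)\rceil$, and any $C$ codewords as rows, gives part 3. Together with Theorems \ref{th:upper} and \ref{th:lower}, this proves Theorem \ref{th:main}.

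\section{Consequences for ECOC Design}

In this section we apply the results to the choice of ensemble size, alphabet and matrix.

\begin{corollary}\label{co:length}
For $k\ge2$ and $0<\epsilon<1/2$, the least $n$ with $\mathcal E_k(n,C)\le\epsilon$ has order
\[
\begin{cases}
\ln C+\epsilon^{-1/j},&p<p_N;\\
\ln C+\big((\ln C)^{\lceil j/2\rceil}/\epsilon\big)^{1/j},&p\ge p_N.
\end{cases}
\]
\end{corollary}

\begin{proof}
Sufficiency is part 1 of Theorem \ref{th:main}. For necessity, an error below $1/2$ requires distinct rows, so $n\ge\log_NC$. Extra columns can be ignored, so we may apply part 1 at length $\max(n,\lceil R^{-1}\ln C\rceil)=O(n)$.
\end{proof}

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}\hline
$k$ & $p<p_N$ & $p_N\le p<1/2$\\ \hline
$2,3$ & $\ln C+1/\epsilon$ & $(\ln C)/\epsilon$\\
$4,5$ & $\ln C+\epsilon^{-1/2}$ & $\ln C+((\ln C)/\epsilon)^{1/2}$\\
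$6,7$ & $\ln C+\epsilon^{-1/3}$ & $\ln C+((\ln C)^2/\epsilon)^{1/3}$\\ \hline
\end{tabular}
\caption{Order of the number of classifiers needed for error $\epsilon$}
\label{tab:length}
\end{table}

Table \ref{tab:length} lists the first cases. It also compares alphabets at a common error rate $p$. If $p<1/4$, a larger fixed alphabet changes only the constants. If $p\ge1/4$, it improves the order exactly when $N>1/(1-2p)$.

Next we consider matrices with well-separated columns, as recommended in \cite{db}.

\begin{corollary}
Let $p\ge p_N$, and suppose the entries of a uniformly random row of $M$ are $k$-wise independent. Then there is a $(k,p)$-ensemble on which every decoder has $\mathcal E\ge\frac12(1-1/C)$.
\end{corollary}

\begin{proof}
Take $\xi$ uniform in Lemma \ref{le:confuse}. Given $y$, the $v_i$ are $k$-wise independent with mean zero. So the $L_i$ are $k$-wise independent with rate $p$.
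\end{proof}

A normalized Hadamard matrix satisfies this hypothesis with $k=2$ and $C=n$. For $p\ge1/4$ its worst-case error is thus at least $1/2-o(1)$. The matrix of Theorem \ref{th:upper} has the same dimensions and error $O((\ln n)/n)$. This guarantee does require the classifiers for identical columns to err pairwise independently, as they might if trained on separate views of the data.

Finally, we allow correlation and assume nothing about higher orders.

\begin{corollary}
Let $p\ge p_N$, $2\le C\le e^{Rn}$ and $0\le c\le1$. Suppose it is known only that the $L_i$ have rate $p$ and pairwise correlation coefficients at most $c$. Then the optimal worst-case error is $\Theta(c+(\ln C)/n)$.
\end{corollary}

\begin{proof}
In (\ref{eq:Q}) we now have $\E Q\le(d+cn)/4$, and Markov's inequality gives the upper bound. Theorem \ref{th:main} with $k=2$ gives the lower bound $\Omega((\ln C)/n)$. For the bound $\Omega(c)$, let $y$ be uniform. With probability $\theta=cp(1-p)$, let $W$ be a uniformly random word. Otherwise use independent errors, at the rate that makes the overall rate $p$. Each covariance is at most $\theta$, and $\mathcal E\ge\theta/2$.
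\end{proof}

The exponential decay in the KZ bound of \cite{nguyen} therefore depends on its assumption about higher-order correlations, even when $c=0$.

\section{Conclusions and Future Works}

We determined the order of the optimal ECOC error rate under $k$-wise independence, for binary and $N$-ary codes with up to $e^{Rn}$ classes. It has a transition at $p=(N-1)/(2N)$. For binary codes with $1/4\le p<1/2$, the supremum of the rates $(\log_2C)/n$ that allow vanishing error is zero for $k\le3$ and positive for $k\ge4$. For every $p<1/2$ it is at least $1-H_2(p)-K(\ln k)/k$.

We have not shown that this last gap is of the right order. In particular, it remains open whether some finite $k\ge4$ attains the Shannon capacity exactly. Other problems are to find the optimal decay of the error at rates between $R$ and capacity, and to measure fourth-order dependence in trained ensembles.

\appendix

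We prove here the two lemmas used for odd $j$ in Corollary \ref{co:dom}.

\subsection{Proofs of Lemmas \ref{le:moments} and \ref{le:sign}}

\begin{proof}[Proof of Lemma \ref{le:moments}]
Every polynomial $f$ of degree at most $k$ satisfies
\begin{equation}\label{eq:iter}
\E f(u)^2=O\Big(\sum_{t\ge0}\|\E\nabla^tf(u)\|^2\Big).
\end{equation}
This follows by induction on the degree. Write $\E f^2=(\E f)^2+\Var f$, use (\ref{eq:poinc}), and apply the induction hypothesis to each entry of $\nabla^tf$ for $t\ge1$.

By Wick's formula and (\ref{eq:sigma}), $\|B_r\|^2=O(h^{r/2})$ for even $r$, and $B_r=0$ for odd $r$. So for each $r$, the first estimate of the lemma implies the second. We prove the first by induction. Clearly $A_r=B_r$ for $r\le2$.

Let $2\le r<k$, and let $Y$ be a symmetric tensor of order $r$ and norm $1$. Put $g(x)=\langle Y,x^{\otimes r}\rangle$ and
\[
\tilde g(x)=g(x)-\E g(u)-\langle\E\nabla g(u),x\rangle .
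\]
For $f=\tilde g$, the terms $t=0,1$ in (\ref{eq:iter}) vanish. For $2\le t\le r$, we have $\|\E\nabla^t\tilde g(u)\|\le r^t\|A_{r-t}\|$. By the induction hypothesis, $\E\tilde g(u)^2\le\eta$, where $\eta=O(h^{\lfloor(r-2)/2\rfloor})$ does not depend on $Y$.

Let $\Sigma_i$ be the $i$th row of $\Sigma$. Since $\E u=0$,
\[
\E[u_ig(u)]=\langle\Sigma_i,\E\nabla g(u)\rangle+\E[u_i\tilde g(u)].
\]
The last term has absolute value at most $\sqrt{\Sigma_{ii}\eta}$. As $Y$ was arbitrary, the $i$th slice of $A_{r+1}$ equals
\[
r\Sym(\Sigma_i\otimes A_{r-1})+E_i,\qquad\|E_i\|^2\le\Sigma_{ii}\eta,
\]
where $\Sym$ is the orthogonal projection onto symmetric tensors. By Gaussian integration by parts, the $i$th slice of $B_{r+1}$ is $r\Sym(\Sigma_i\otimes B_{r-1})$. Subtracting and summing over $i$ gives
\[
\|A_{r+1}-B_{r+1}\|^2\le2r^2\tr(\Sigma^2)\,\|A_{r-1}-B_{r-1}\|^2+2\eta\tr\Sigma .
\]
By (\ref{eq:sigma}) and the induction hypothesis, this is $O(h^{\lfloor r/2\rfloor})$, as required.
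\end{proof}

\begin{proof}[Proof of Lemma \ref{le:sign}]
We evaluate $F$ on a bounded vector whose off-diagonal covariances are a negative multiple of those in $\Sigma$. The entrywise transformation that arranges this is in the manner of Krivine \cite{krivine}.

Let $\Sigma^\circ$ be $\Sigma$ with its diagonal set to zero. It is a difference of two matrices between $0$ and $I$, so $\|\Sigma^\circ\|_{\rm op}\le1$. Define $\Xi_{il}=\arcsinh(\Sigma^\circ_{il}/2)$. The operator norm is submultiplicative for entrywise products, and the Taylor coefficients of $\arcsinh$ are those of $\arcsin$ up to sign. Hence $\|\Xi\|_{\rm op}\le\arcsin(1/2)<1$.

Let $G\sim\mathcal N(0,I-\Xi)$ and $w_i=p\sin G_i$. Then $w\in\mathcal B$, so $\E F(w)\ge0$. The odd moments of $w$ vanish by symmetry. For a set $S$ of even size $r$, writing each sine in exponential form gives
\[
\E\prod_{i\in S}w_i=\Big(\!-\frac{p^2}e\Big)^{r/2}\E_\sigma\Big[\prod_{i\in S}\sigma_i\prod_{\{i,l\}\subseteq S}e^{\sigma_i\sigma_l\Xi_{il}}\Big].
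\]
Here the $\sigma_i$ are independent uniform signs, and the last product is over pairs of distinct elements.

Write each exponential as $1+(e^{\sigma_i\sigma_l\Xi_{il}}-1)$ and expand the product as a sum over graphs on $S$. Each edge factor has absolute value at most $|\Sigma_{il}|\le1$. There are three kinds of graph.
\begin{itemize}
\item A graph with an isolated vertex contributes zero.
\item A perfect matching contributes the product of $\sinh\Xi_{il}=\Sigma_{il}/2$ over its edges.
\item Any other graph has at most $r/2-1$ components. Its contribution is bounded in absolute value by the product of $|\Sigma_{il}|$ over a spanning forest.
\end{itemize}

Fix a forest with $s$ components and no isolated vertices. Sum the product of $\Sigma_{il}^2$ over its edges, across all placements of its vertices in $[n]$. This sum is at most $h^s$. Indeed, by (\ref{eq:sigma}) we can remove leaves using $\sum_l\Sigma_{il}^2\le1$ until each component is a single edge, and then use $\sum_{i,l}\Sigma_{il}^2\le h$. Therefore, for even $2\le r\le k$,
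\[
\E\prod_{i\in S}w_i=\Big(\!-\frac{p^2}{2e}\Big)^{r/2}\haf(\Sigma_S)+\zeta_S,
\]
where
\[
\sum_{|S|=r}\zeta_S^2=O(h^{r/2-1}),\qquad\sum_{|S|=r}\haf(\Sigma_S)^2=O(h^{r/2}).
\]

By Lemma \ref{le:poly}(a) and Cauchy--Schwarz, the terms of degree at most $2j-2$ contribute $O(h^{(j-1)/2})$ to $\E F(w)$. So do the remainders $\zeta_S$ in degree $2j$. Since $j$ is odd,
\[
0\le\E F(w)=-\Big(\frac{p^2}{2e}\Big)^j\Gamma+O(h^{(j-1)/2}),
\]
which proves the lemma.
\end{proof}

\end{document}
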